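# On the Parameterization of Second-Order Optimization at Every Step and Every Damping Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal update parameterization (μP) of K-FAC and Shampoo was derived from one infinitesimal step, with curvature and gradient computed on the same batch and with damping on the scale of the curvature. We remove these three restrictions. For deep fully connected networks, we determine the exact order in the width of each layer's update at every step and for every damping exponent, allowing momentum, moving averages and stale preconditioners. This gives necessary and sufficient conditions for stability and for μP. Small damping has two different limits: a pseudo-inverse when the curvature covers the gradient, and a projection onto the null space of the curvature when it does not. The two require different learning rates. The known damping rule is therefore the only one that keeps the preconditioner and admits a time-independent μP under periodic refreshes. For one-pass training, we also prove that convergence to the infinite-width limit, and hence hyperparameter transfer, is uniform over the whole range of damping.

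## 1 Introduction

K-FAC (Martens & Grosse, 2015) and Shampoo (Gupta et al., 2018) multiply the gradient of each layer by inverse powers of two damped curvature matrices. Their learning rates and damping terms are expensive to tune in large models. One would like to tune them in a narrow network and rescale them for a wide one, as μP allows for first-order methods (Yang & Hu, 2021; Yang et al., 2021).

Ishikawa & Karakida (2024, Proposition 4.1) obtained such a rescaling from the first update. They assumed that the preconditioners use the gradient's own batch, and that each damping term has the order of the largest eigenvalue of its matrix. Qiu et al. (2025) extended the calculation to further optimizers. They also observed that Shampoo with this damping is a tensor program, so that it has a deterministic limit.

Common implementations fall outside this setting. Preconditioners are reused over many steps (Anil et al., 2020), Muon has no damping (Jordan et al., 2024), and the default damping of K-FAC is too small by a factor of the width in the last layer. When the damping vanishes relative to the curvature, the update becomes a discontinuous function of the curvature. Convergence of the curvature then does not determine even the order of the update.

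Our contributions are as follows.

- We find the exact order of every update for all damping exponents, and classify the stable and the maximal parameterizations (Section 4.1). The limits include undamped K-FAC, Muon with exact orthogonalization, and a projected-gradient regime with new learning-rate exponents.
- We show that the damping rule of Ishikawa and Karakida is necessary when preconditioners are refreshed periodically. We also find the μP of K-FAC's default damping (Section 4.2).
- For one-pass training, we prove convergence uniformly over all damping values from zero to infinity. For smooth activations the error is $M^{-1/2+o(1)}$ at width $M$, with constants independent of the damping (Section 4.3).

## 2 Related Work

**Feature learning:** Yang & Hu (2021) classified the parameterizations of SGD, and Yang & Littwin (2023) did so for entrywise adaptive methods. Our limits use the master theorem of Yang (2020). Chen et al. (2025) proved that features remain linearly independent under SGD in μP, for a class of smooth activations, by passing nondegeneracy between the Gaussian processes of adjacent layers. We borrow this idea. Our version treats forward and backward signals jointly over all steps, allows preconditioned updates, and includes ReLU. Finite-width fluctuations have been analyzed for first-order training in μP (Wen et al., 2026) and in the kernel regime (Mosig García, 2026).

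**Second-order optimization:** The closest works are Ishikawa & Karakida (2024) and Qiu et al. (2025). Both reduce the update to Gram matrices of fixed size, as we do, and existence of the Shampoo limit at their damping scale is due to the latter. The former remark that large damping gives back the first-order method and that small damping might be admissible, but exclude both from their result. Spectral conditions for μP have been worked out for many optimizers (Gupta et al., 2026; Zheng et al., 2026; Zhao, 2026). Nam & Ahn (2026) adapt the damping to control the error of stale Shampoo. The link between weakly damped inverses and null-space projections is familiar in continual learning (Zeng et al., 2019; Kao et al., 2021). We know of no earlier classification of damping exponents, or of a width limit that is uniform in the damping.

## 3 Preliminaries

We consider a network of depth $L\ge3$ and width $M$:
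$$u_l=W_lh_{l-1}+\beta_l,\quad h_l=\phi(u_l)\quad(1\le l<L),\qquad f=W_Lh_{L-1}\in\mathbb R,\qquad h_0=x\in\mathbb R^{M_0}.$$
The activation $\phi$ is Lipschitz, is not affine, and is $C^1$ outside a finite set, on which $\phi'$ is given arbitrary fixed values. Examples are tanh, GELU and ReLU. The loss $\ell(f,y)$ is $C^1$ in $f$.

Training has steps $t=0,\dots,T$. Step $t$ evaluates the current network on a finite set $S_t$ of samples $(x_i,y_i)$, whose inputs are nonzero and distinct within the step. A nonempty subset $\mathcal B_t\subset S_t$ is the gradient batch. The other samples may serve for curvature estimation or testing.

Samples are numbered consecutively across steps, so an input that returns later receives a new index. The quantities $h_{l,i}$, $\delta_{l,i}=\nabla_{u_l}f$, $f_i$ and the residual $\chi_i=\partial_f\ell(f_i,y_i)$ are computed at the step to which $i$ belongs. The data, $L$ and $T$ do not depend on $M$.

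### 3.1 Overview of second-order optimization

Each $W_l$ and each $\beta_l$ is a *block*. For a generic block $W$, we write $h_i$ for its input and $\delta_i$ for its backward signal. Thus $h_i=1$ for a bias and $\delta_i=1$ for $W_L$. The gradient and momentum are
$$G_t=\frac1{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\chi_i\delta_ih_i^\top,\qquad \hat G_t=\sum_{r\le t}m_{tr}G_r,\qquad m_{tt}\ne0.$$
For exponents $e_A,e_B\ge0$, the update is
$$\Delta W_t=-\eta\,(B_t+\rho_BI)^{-e_B}\,\hat G_t\,(A_t+\rho_AI)^{-e_A}.\tag{1}$$

**K-FAC:** The factors are $A_t=\sum_iw_{ti}h_ih_i^\top$ and $B_t=\sum_iw_{ti}\,\omega(f_i)\delta_i\delta_i^\top$, summed over samples up to step $t$. Here $\omega$ is a positive $C^1$ function, constant for the squared loss. The usual exponents are $e_A=e_B=1$.

**Shampoo:** The factors are $A_t=\sum_{r\le t}w_{tr}G_r^\top G_r$ and $B_t=\sum_{r\le t}w_{tr}G_rG_r^\top$, usually with $e_A=e_B=1/4$. We also allow $\hat G_r$ in place of $G_r$. Keeping only $r=t$ and using zero damping then gives Muon.

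The weights $m$ and $w$ are fixed, and at each step the $w$ are nonnegative and not all zero. They can describe moving averages, separate curvature batches and any refresh schedule. We write $I_t$ for the set of samples that enter $\hat G_t$ with nonzero weight, and $J_t$ for those that enter the factors.

### 3.2 ABC-parameterization

All initial entries are independent centered Gaussians, drawn afresh at each width. Their variance is $1$ for $W_1$ and the biases, $1/M$ for hidden weights, and $M^{-2b}$ for $W_L$. As in Ishikawa & Karakida (2024), we take $b>1/2$ and use no weight multipliers. We set
$$\eta=\eta'M^{-c},\qquad \rho_X=\rho_X'M^{-d_X}\quad(X=A,B).$$
The exponents and the positive constants may depend on the block and the step. We allow $\rho'_X$ to depend on the current factors, provided it converges almost surely to a positive constant.

We measure an update by its effects on the output and on the layer's preactivations:
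$$\Delta^f_t=\max_{i\in I_t}|\delta_i^\top\Delta W_th_i|,\qquad \Delta^u_t=\max_{i\in I_t}\|\Delta W_th_i\|/\sqrt M.$$
The second quantity is used for all blocks except $W_L$. A parameterization is *stable* if all these quantities are $O(1)$, and it is a *μP* if all are $\Theta(1)$. This imposes, block by block and at every step, the requirements that Ishikawa and Karakida impose at $t=0$ in their Conditions A.1′ and A.2′.

## 4 Scaling of Hyperparameters for Arbitrary Damping

### 4.1 μP at every step and damping scale

Let $p=1$ if the block's input has dimension $M$, and $p=0$ otherwise. Let $q=0$ for $W_L$ and $q=2b-1$ for the other blocks. Table 1 defines reference exponents. For $b=1$ they are those of Ishikawa and Karakida.

**Table 1: Reference exponents.**

| | $d_A^0$ | $d_B^0$ | $c^0$ |
|---|---|---|---|
| K-FAC | $-p$ | $q$ | $p(1-e_A)-q(1-e_B)$ |
| Shampoo | $q-p$ | $q-p$ | $(p-q)(1-e_A-e_B)$ |

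Put $s_X=d_X-d_X^0$. Positive $s_X$ means that the damping is small relative to the curvature.

**Definition 4.1 (Covering).** At step $t$, an $M\times M$ factor is *covering* if $I_t\subset J_t$. The input factor of $W_1$ is covering if $\operatorname{span}\{x_i:i\in I_t\}\subset\operatorname{span}\{x_j:j\in J_t\}$. Scalar factors are always covering.

For a covering factor we also allow $d_X=\infty$, meaning zero damping and a pseudo-inverse. The critical learning-rate exponent is
$$c^*=c^0+\sum_{X\text{ covering}}e_X\min(s_X,0)+\sum_{X\text{ not covering}}e_Xs_X.\tag{2}$$

**Assumption 4.2.**

(a) Each gradient batch contains a sample whose limiting residual is nonzero. At a step where some $s_X>0$, this holds for every sample in the gradient batches so far.

(b) Either no input occurs at two different steps, or the following holds: $b=1$, and at each step the block $\beta_1$ has $c=c^*$ with $\eta'$ outside a finite set constructed in Section A.5.

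The limits in (a) are shown to exist step by step. Condition (a) is automatic for the logistic loss. For the squared loss with distinct inputs, it excludes at most one value of each label, given the earlier labels.

Some such condition is needed. With a single sample of label zero and the squared loss, Muon's first update is proportional to the sign of the initial output, which is random at every width. The second alternative in (b) covers full-batch and multi-epoch training.

**Theorem 4.3 (Classification).** *Let $0\le t\le T$, and suppose Assumption 4.2(a) holds up to step $t$. If $t\ge1$, suppose also that $b\le1$ and that all earlier steps satisfy Assumption 4.2(b) and have $c\ge c^*$ in every block. Then, almost surely as $M\to\infty$:*

*(i) For every block at step $t$,*
$$\Delta_t^f=\Theta(M^{c^*-c}),\qquad\Delta_t^u=\Theta(M^{c^*-c+b-1}).$$
*In both cases the ratio to the stated power converges to a positive deterministic constant.*

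*(ii) The outputs $f_i$ up to step $t$ have deterministic limits. In each hidden layer, the Gram matrices of $\{h_{l,i}/\sqrt M\}$ and $\{M^{b-1/2}\delta_{l,i}\}$, taken over all samples up to step $t$, have deterministic nonsingular limits.*

*(iii) Up to a positive scalar and a vanishing relative error, each preconditioner with $e_X>0$ acts in (1) as shown in Table 2.*

*Consequently, under Assumption 4.2, a parameterization with $b\le1$ is stable if and only if $c\ge c^*$ for all blocks and steps. A parameterization is a μP if and only if $b=1$ and $c=c^*$ for all blocks and steps.*

**Table 2: Limiting action of $(X+\rho_XI)^{-e_X}$.**

| | covering | not covering |
|---|---|---|
| $s_X<0$ | identity | identity |
| $s_X=0$ | unchanged | unchanged |
| $s_X>0$ | $(X^+)^{e_X}$ | projection onto $\ker X$ |

*Rough sketch of derivation.* The complete proof is in Appendix A. Rescale the signals to $\bar h_i=M^{-p/2}h_i$ and $\bar\delta_i=M^{q/2}\delta_i$, and form $\bar A,\bar B$ and the momentum $\bar G$ from them. Then $\bar X=M^{d_X^0}X$, and the relative damping is $\lambda_X=M^{d^0_X}\rho_X=\rho_X'M^{-s_X}$. Define
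$$\nu_X=\begin{cases}(1+\lambda_X)^{-e_X}&\text{if $X$ is covering},\\ \lambda_X^{-e_X}&\text{otherwise},\end{cases}\qquad \psi_X(\tau)=\frac{(\tau+\lambda_X)^{-e_X}}{\nu_X}.$$
Since $c^0=p-q+e_Ad_A^0+e_Bd_B^0$, update (1) is exactly
$$\Delta W=-\gamma M^{(q-p)/2}U,\qquad \gamma=\eta M^{c^0}\nu_A\nu_B,\qquad U=\psi_B(\bar B)\,\bar G\,\psi_A(\bar A).\tag{3}$$
The effective learning rate $\gamma$ has order $M^{c^*-c}$. It remains to show that $U$ neither diverges nor vanishes. We prove that signals from different samples and steps stay linearly independent in the limit. This separates the nonzero eigenvalues of each factor from zero. It also forces the gradient to have a component in the kernel of each non-covering factor. ∎

Proposition 4.1 of Ishikawa and Karakida corresponds to $t=0$, $I_0=J_0$ and $s_A=s_B=0$. Part (ii) gives feature learning for finite steps: if an input is evaluated at two different steps, its features differ by $\Theta(1)$ in every hidden layer.

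### 4.2 Stale preconditioners and damping heuristics

Under periodic refreshes, $I_t\subset J_t$ holds at some steps and fails at others.

**Corollary 4.4.** *Suppose Assumption 4.2 holds, both kinds of step occur, and the exponents $c,d_A,d_B$ of a block do not depend on the step. In a μP, every $M\times M$ factor of this block with $e_X>0$ has $s_X\le0$. Among these choices, only $s_X=0$ keeps the factor in the limit.*

*Proof.* By (2), the value of $c^*$ at a step with $I_t\not\subset J_t$ exceeds its value at a step with $I_t\subset J_t$ by $\sum e_X\max(s_X,0)$, summed over the non-covering factors. In a μP this difference must vanish. The last assertion is Theorem 4.3(iii). ∎

The default damping of K-FAC (Martens & Grosse, 2015) keeps $\rho_A\rho_B$ constant and sets
$$\frac{\rho_A}{\rho_B}=\frac{\operatorname{tr}A/\dim A}{\operatorname{tr}B/\dim B}.$$
For $b=1$, Theorem 4.3(ii) shows that this ratio has order $1$ for $W_L$ and order $M^2$ for the other blocks. Hence $s_B=0$ everywhere. Also $s_A=-1$ for input weights and biases, $s_A=0$ for hidden weights, and $s_A=1$ for $W_L$.

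Ishikawa and Karakida noted the mismatch in the outer layers and proposed changing the damping. Formula (2) shows that the default damping has a μP of its own when the curvature is fresh: $c=-1$ for input weights and biases, and $c=0$ elsewhere. At a stale step, however, $W_L$ needs $c=1$. Keeping $c=0$ there gives $\Delta^f_t=\Theta(M)$.

### 4.3 Learning rate and damping transfer

Let $b=1$. We now regard the numbers $\gamma$ and $\lambda_X$ of all blocks and steps as the hyperparameter $\theta$. It ranges over the compact set $\mathcal H$ given by $\gamma\in[0,\gamma_{\max}]$ and $\lambda_X\in[0,\infty]$. At $\lambda_X\in\{0,\infty\}$, update (3) is defined by Table 2.

**Theorem 4.5 (Uniformity in damping).** *Suppose that no input occurs at two different steps and that $\partial_f\ell$ never vanishes.*

*(i) Almost surely, each $f_i(\theta)$ converges uniformly on $\mathcal H$ to a continuous deterministic function $f_i^\infty(\theta)$. The ratios $\Delta_t^f/\gamma$ and $\Delta^u_t/\gamma$ converge uniformly to continuous positive functions.*

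*(ii) If $\phi'$ is Lipschitz and $\partial_f\ell$ is locally Lipschitz in $f$, then for all $\varepsilon,K>0$ and all sufficiently large $M$,*
$$\sup_{\theta\in\mathcal H}\mathbb P\big(|f_i(\theta)-f_i^\infty(\theta)|>M^{-1/2+\varepsilon}\big)\le M^{-K}.$$

The proof is in Appendix B. The exponent $1/2$ is optimal, because the initial output has order $M^{-1/2}$.

Let $R_M(\theta)$ be the average loss on $S_T$ at width $M$, and let $\theta_M$ minimize it up to $o(1)$. Uniform convergence gives, almost surely,
$$\sup_{M'\ge M}\Big(R_{M'}(\theta_M)-\inf_{\mathcal H}R_{M'}\Big)\to0.$$
Thus learning rates and damping transfer jointly, even if the tuned damping drifts to zero or infinity. By continuity, the infimum of the limiting loss is unchanged if we require $0<\lambda_X<\infty$. No width-dependent damping within $\mathcal H$ therefore achieves a smaller limiting loss than the infimum attainable with $s_X=0$.

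## 5 Conclusion

The width scaling of K-FAC and Shampoo at any fixed step is given by (2). It depends on the damping and on whether the curvature covers the gradient. The previously known damping scale is optional with fresh curvature. With periodic refreshes and time-independent exponents, it is the only scale that gives a μP and retains the preconditioner.

**Limitation and future direction.** The numbers of samples and steps are fixed as the width grows. In particular, the projection regime relies on singular factors, and we make no claim about curvature estimated from $M$ or more samples. We treat scalar outputs and at least two hidden layers. The case $b>1$ is analyzed only at the first step, and the case $b<1$ only for distinct inputs.

# Appendices

## A Derivation of μP

Section A.1 writes training as a recursion with finitely many scalar coefficients. Section A.2 proves independence of the limiting signals. Sections A.3 and A.4 establish convergence of one forward and backward pass and of one update. Section A.5 closes the induction.

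### A.1 Setting

For $y,y'\in\mathbb R^M$, write $\langle y,y'\rangle=y^\top y'/M$ and $|y|=\langle y,y\rangle^{1/2}$. Put $\kappa=M^{b-1}$, $a=M^bW_L^\top$ and $z_{l,i}=M^b\delta_{l,i}$. Then
$$f_i=\kappa^{-1}\langle a,h_{L-1,i}\rangle,\qquad z_{l,i}=\phi'(u_{l,i})\odot v_{l,i},$$
where $v_{L-1,i}=a$ and $v_{l,i}=W_{l+1}^\top z_{l+1,i}$ for $l<L-1$.

Call the input or output side of a block *wide* if its dimension is $M$, and *narrow* otherwise. Every block has a wide side. On wide sides, the barred signals are $h_{l-1,i}/\sqrt M$ or $z_{l,i}/\sqrt M$. On narrow sides they are fixed nonzero vectors.

On a wide side, let $V_X$ have as columns the barred signals of all samples so far. On a narrow side, let $V_X=I$. When $V_X^\top V_X$ is invertible, put
$$Q_X=V_X(V_X^\top V_X)^{-1/2},\qquad \tilde h_i=Q_A^\top\bar h_i,\qquad\tilde\delta_i=Q_B^\top\bar\delta_i.$$
On a wide side these reduced signals are the columns of the square root of the Gram matrix. Form $\tilde A,\tilde B,\tilde G,\tilde U$ from them as in (3). These matrices have fixed size, and
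$$U=Q_B\tilde UQ_A^\top=V_BCV_A^\top,\qquad C=(V_B^\top V_B)^{-1/2}\,\tilde U\,(V_A^\top V_A)^{-1/2}.$$
Equation (3) gives
$$\Delta_t^f=\gamma\max_{i\in I_t}|\tilde\delta_i^\top\tilde U\tilde h_i|,\qquad \Delta_t^u=\kappa\gamma\max_{i\in I_t}\|\tilde U\tilde h_i\|.\tag{S.1}$$

For each block, let $\Gamma=-\kappa\sum_{r<t}\gamma_rC_r$, padding with zeros. Let $Z_l,H_l$ have columns $z_{l,j},h_{l,j}$ over the samples of steps before $t$. At step $t$ the parameters are
$$W_1=W_{1,0}+Z_1\Gamma,\quad \beta_l=\beta_{l,0}+Z_l\Gamma,\quad W_l=W_{l,0}+\frac{Z_l\Gamma H_{l-1}^\top}{M},\quad a=a_0+H_{L-1}\Gamma^\top,$$
each with its own $\Gamma$. For $i\in S_t$, therefore,
$$u_{l,i}=W_{l,0}h_{l-1,i}+\beta_{l,0}+\sum_j\alpha_{l,ij}z_{l,j},\qquad v_{l,i}=W_{l+1,0}^\top z_{l+1,i}+\sum_j\alpha'_{l,ij}h_{l,j}.\tag{S.2}$$
The first term of $v_{L-1,i}$ is $a_0$. The sums run over samples of earlier steps, and all other coefficients are set to zero. Each coefficient is a polynomial in the entries of the $\Gamma$'s and in inner products of vectors already computed. We process samples in order, with the forward pass before the backward pass.

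If the coefficients in (S.2) are replaced by constants, we obtain a *frozen program*. We denote its vectors by $\hat y$. It falls under the following result.

**Theorem A.1 (Yang, 2020, Theorem 2.10).** *Consider finitely many vectors in $\mathbb R^M$, generated from independent standard Gaussian vectors by two operations: polynomially bounded coordinatewise maps, and multiplication by independent matrices with i.i.d. $N(0,1/M)$ entries or by their transposes. There are random variables $y^\infty$, one for each vector $y$, such that coordinate averages of every polynomially bounded measurable function converge almost surely to the corresponding expectation.*

*Initial vectors correspond to independent standard Gaussians, and coordinatewise maps act on the limit variables in the same way. The variable $(Wy)^\infty$ is a centered Gaussian plus a deterministic linear combination of those $y'^\infty$ for which $W^\top y'$ was computed earlier. The Gaussian parts of $Wy$ and $Wy''$ are jointly Gaussian with covariance $\mathbb E[y^\infty y''^\infty]$. The same holds with $W$ and $W^\top$ exchanged. The Gaussian families of different matrices, counting $W$ and $W^\top$ as different, are independent of one another and of the initial variables.*

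The limit variables of a frozen program thus satisfy
$$u_{l,i}^\infty=\xi_{l,i}+\sum_{j<i}\sigma_{l,ij}z_{l,j}^\infty,\qquad v^\infty_{l,i}=\zeta_{l,i}+\sum_{j\le i}\sigma'_{l,ij}h^\infty_{l,j},\tag{S.3}$$
with deterministic coefficients and independent centered Gaussian families $\xi_l,\zeta_l$. These are as follows.

- In the first layer, $\xi_{1,i}=g^\top\check x_i$ with $\check x_i=(x_i,1)$ and $g$ standard Gaussian. The $\sigma_{1,ij}$ are the frozen coefficients $\alpha_{1,ij}$.
- For $l\ge2$, $\operatorname{Cov}(\xi_{l,i},\xi_{l,j})=1+\mathbb E[h^\infty_{l-1,i}h^\infty_{l-1,j}]$.
- For $l\le L-2$, $\operatorname{Cov}(\zeta_{l,i},\zeta_{l,j})=\mathbb E[z^\infty_{l+1,i}z^\infty_{l+1,j}]$.
- All $\zeta_{L-1,i}$ equal one standard Gaussian $\zeta$.

### A.2 Independence across samples and steps

Call a frozen program *separated* if the following holds. Whenever sample $i$ repeats an earlier input, there is an index $k<i$ such that $\sigma_{1,ik}\ne\sigma_{1,jk}$ for all $j<i$ with $x_j=x_i$.

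**Lemma A.2.** *In a separated frozen program, for each hidden layer $l$, the variables $\{h^\infty_{l,i}\}_i$ are linearly independent in $L^2$, and so are $\{z^\infty_{l,i}\}_i$. No $u^\infty_{l,i}$ has an atom.*

*Proof.* We omit the superscript $\infty$, and the layer index when it is clear. Fix an open interval $\mathcal I$ on which $\phi'$ is continuous and nonzero. We induct on the number $N$ of samples. Any nontrivial linear relation must then involve sample $N$.

**(i) Forward signals in the first layer.** Since $L\ge3$, the induction hypothesis for $z_2$ makes $(\zeta_{1,j})_{j<N}$ nondegenerate. By (S.3), $v_j-\zeta_j$ is a function of $g,v_1,\dots,v_{j-1}$. A triangular map of this form is a bijection that preserves Lebesgue measure. Hence $(g,v_1,\dots,v_{N-1})$ has an everywhere positive density.

Suppose $\sum_{i\le N}c_i\phi(u_i)=0$ almost surely, with $c_N\neq0$. The identity then holds on a dense set of values of $(g,v)$.

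If $x_N$ is a new input, let $v\to0$. As $\phi'$ is bounded and $\phi$ is continuous, we obtain $\sum_ic_i\phi(g^\top\check x_i)=0$ for all $g$. In this case put $n_i=\check x_i$.

Otherwise, take the index $k$ supplied by separation, and let $v_j\to0$ for all $j\ne k$. If $g^\top\check x_k\in\mathcal I$, then $z_k$ tends to $\phi'(g^\top\check x_k)v_k$, which can be any real number $\tau$. Hence
$$\sum_{i\le N}c_i\,\phi(g^\top\check x_i+\sigma_{ik}\tau)=0\qquad\text{whenever }g^\top\check x_k\in\mathcal I.$$
In this case put $n_i=(\check x_i,\sigma_{ik})$. Note that $n_k=(\check x_k,0)$.

In both cases, $\sum_ic_i\phi(n_i^\top y)=0$ for $y$ in an open set $D$. The vector $n_N$ differs from every earlier $n_i$. It is parallel to none of them, since they share a coordinate equal to $1$. In particular $n_N^\top D=\mathbb R$.

We now use the classical differentiation argument for ridge functions (Pinkus, 2015). For each $i<N$, differentiate in the sense of distributions along a direction orthogonal to $n_i$ but not to $n_N$. This gives $\phi^{(N-1)}=0$ on $\mathbb R$. A Lipschitz polynomial is affine, which is a contradiction.

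To exclude atoms, consider the event $u_N=\tau_0$. If all the products $\sigma_{Nj}\phi'(u_j)$ vanish, then $g^\top\check x_N=\tau_0$. Otherwise, for the last $j$ whose product is nonzero, $v_j$ equals a specified function of $g,v_1,\dots,v_{j-1}$. Each of these finitely many events has probability zero.

**(ii) Forward signals for $l=2,\dots,L-1$.** Independence in layer $l-1$ makes $(\xi_{l,i})_{i\le N}$ nondegenerate. Given $\zeta_l$, the difference $u_i-\xi_i$ is a function of $u_1,\dots,u_{i-1}$. Thus $(u_1,\dots,u_N)$ has a positive conditional density on $\mathbb R^N$. This excludes atoms. Since $\phi$ is not constant, it also makes the $\phi(u_i)$ linearly independent.

**(iii) Backward signals for $l=L-1$.** By (ii), $(u_1,\dots,u_N,\zeta)$ has a positive density. A relation $\sum_ic_iz_i=0$ is affine in $\zeta$ for fixed $u$. Its slope gives $\sum_ic_i\phi'(u_i)=0$ for almost every $u\in\mathbb R^N$. If $c_N\ne0$, then $\phi'$ is almost everywhere constant, a contradiction.

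**(iv) Backward signals for $l=L-2,\dots,1$.** Independence in layer $l+1$ gives $\zeta_N$ a positive conditional variance given $\xi_l,\zeta_1,\dots,\zeta_{N-1}$. These conditioning variables determine $u_1,\dots,u_N$, $z_1,\dots,z_{N-1}$ and $v_N-\zeta_N$. A relation involving $z_N$ would therefore force $\phi'(u_N)=0$ almost surely. But $u_N\in\mathcal I$ with positive probability. For $l\ge2$ this follows from (ii). For $l=1$, take $g^\top\check x_N\in\mathcal I$ and $v$ small in (i). ∎

### A.3 Forward and backward passes

Suppose $b\le1$ and that $\gamma_r,C_r$ have deterministic limits for $r<t$. Define the frozen program up to step $t$ line by line. In each coefficient, replace $\Gamma$ by its limit and each inner product by the expectation given by Theorem A.1. At $t=0$ there are no coefficients, and any $b>1/2$ is allowed.

**Lemma A.3.** *If this program is separated, then almost surely $|y-\hat y|\to0$ for every vector up to step $t$, and the outputs $f_i$ have deterministic limits.*

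*Proof.* Almost surely, the initial hidden matrices have operator norm at most $3$ for all large $M$. Also, by Theorem A.1, the empirical law of the coordinates of the frozen program converges in the Wasserstein distance $\mathcal W_2$. We work on this event and induct over the lines of the program.

Convergence of earlier vectors gives convergence of their inner products, and hence of the next coefficients. Multiplication by an initial matrix, linear combination and application of $\phi$ all preserve convergence in $|\cdot|$. For the remaining operation,
$$|\phi'(u)\odot v-\phi'(\hat u)\odot\hat v|\le\|\phi'\|_\infty|v-\hat v|+|(\phi'(u)-\phi'(\hat u))\odot\hat v|.$$
At a uniformly chosen coordinate, $(u,\hat u)$ converges in law to $(u^\infty,u^\infty)$. By Lemma A.2, $u^\infty$ almost surely avoids the discontinuities of $\phi'$. Thus the bounded variable $\phi'(u)-\phi'(\hat u)$ tends to zero in probability. Since $\hat v^2$ is uniformly integrable, the last term tends to zero.

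If $b=1$, then $f_i=\langle v_{L-1,i},h_{L-1,i}\rangle$ converges. For any $b>1/2$, the initial output at $x_i$ is conditionally Gaussian with variance $O(M^{1-2b})$. It tends to zero almost surely by Borel–Cantelli. This settles $t=0$.

Finally, let $b<1$, so that every $\Gamma$ tends to zero. The frozen vectors are then the vectors at initialization. Interpolate linearly between the initial parameters and those of step $t$, which replaces $\Gamma$ by $\tau\Gamma$ for $\tau\in[0,1]$. The preceding argument applies along any sequence $\tau_M$. The interpolated signals of $x_i$ therefore approach the frozen ones uniformly in $\tau$.

The chain rule holds for almost every $\tau$, because a Lipschitz function has zero derivative almost everywhere on each level set. With (3), it gives
$$f_i=o(1)-\sum_{\text{blocks}}\sum_{r<t}\gamma_r\int_0^1\bar\delta_i(\tau)^\top V_{B,r}C_rV_{A,r}^\top\bar h_i(\tau)\,d\tau.$$
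Each integrand converges uniformly to a deterministic constant. ∎

### A.4 One preconditioned update

**Lemma A.4.** *Fix a block and a step. Suppose the Gram matrices of its wide sides have nonsingular limits, the outputs converge, and $\lambda_X\to\lambda_X^\infty\in[0,\infty]$. Assume 4.2(a), in its stronger form if some $\lambda_X^\infty=0$. Then $\tilde U$ and $C$ converge, the preconditioners act as in Table 2, and*
$$\operatorname{tr}\big((\tilde G^\infty)^\top\tilde U^\infty\big)>0.\tag{S.4}$$

*Proof.* Write $\tilde G=\sum_{i\in I_t}\pi_i\tilde\delta_i\tilde h_i^\top$, where $\pi_i$ is a fixed nonzero multiple of $\chi_i$. The reduced signals converge. On a wide side they are linearly independent, also in the limit. On a narrow side they are fixed and nonzero. Since some $\pi_i^\infty\neq0$, we have $\tilde G^\infty\ne0$. Moreover,
$$\operatorname{tr}(\tilde G^\top\tilde U)=\big\|\psi_B(\tilde B)^{1/2}\,\tilde G\,\psi_A(\tilde A)^{1/2}\big\|_F^2.\tag{S.5}$$

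The function $\psi_X(\tau)$ is positive and jointly continuous for $\tau\ge0$ and $\lambda_X\in(0,\infty]$. It equals $1$ at $\lambda_X=\infty$. This proves the lemma when both $\lambda_X^\infty$ are positive. In the remaining case, all limiting residuals in the gradient batches are nonzero.

**(i) Ranks.** Let $E_A$ and $E_B$ be the spans of $\tilde h_j$ and of $\tilde\delta_j$ over $j\in J_t$. Their dimensions are the same for all large $M$ and in the limit. For K-FAC, they are the ranges of $\tilde A$ and $\tilde B$.

For Shampoo, each gradient entering the factors has the form $\tilde D\,\Xi N_r\tilde H^\top$. Here $\tilde D,\tilde H$ have columns $\tilde\delta_i,\tilde h_i$, and $N_r$ is a fixed diagonal matrix. The diagonal matrix $\Xi$ has entries $\chi_i$ on gradient samples and $1$ elsewhere, so it is invertible, also in the limit. Summing over $r$ with $w_{tr}>0$,
$$\operatorname{range}\tilde B=\tilde D\,\Xi\sum_r\operatorname{range}(N_r\tilde H^\top)\subset E_B.$$
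If the input side is wide, then $\tilde H$ is invertible and this range equals $E_B$. If the input side is narrow, the sum is a fixed subspace and $\tilde D\Xi$ is invertible. The argument for $\tilde A$ is symmetric.

In every case, therefore, $\operatorname{range}\tilde X\subset E_X$, with equality on narrow sides, and the rank of $\tilde X$ eventually equals the rank of its limit. Hence there is $\epsilon>0$ such that the spectra eventually lie in $\Sigma=\{0\}\cup[\epsilon,1/\epsilon]$.

**(ii) Convergence.** We claim that $\tilde G$ has no component in the kernel of a covering factor, on that factor's side. Suppose first that $I_t\subset J_t$. For K-FAC the claim is immediate. For Shampoo, either every summand of $\hat G_t$ or $\hat G_t$ itself enters the factors, and the claim follows. If $I_t\not\subset J_t$, a covering factor is narrow. Its range $E_X$ then contains the required vectors by Definition 4.1.

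We may thus reset $\psi_X(0)=1$ for covering factors without changing $\tilde U$. For non-covering factors this value already holds. For $\tau>0$, the two functions are
$$\Big(\frac{1+\lambda}{\tau+\lambda}\Big)^{e_X}\quad\text{(covering)},\qquad\Big(\frac{\lambda}{\tau+\lambda}\Big)^{e_X}\quad\text{(not covering)}.\tag{S.6}$$
Both extend continuously to $\Sigma\times[0,\infty]$. It follows that $\tilde U$ and $C$ converge, with the limiting actions in Table 2.

**(iii) Positivity.** We work in the limit. Each $\psi_X(\tilde X)$ is either positive definite or, for a non-covering factor, the projection onto $\ker\tilde X$. Let $P_X$ be the identity in the first case and that projection in the second. By (S.5), it suffices to show $P_B\tilde GP_A\ne0$. This is clear in the first case for both factors, so assume $I_t\not\subset J_t$.

Choose $i\in I_t\setminus J_t$ with $P_A\tilde h_i\ne0$. Any such index works if $P_A=I$ or the input side is wide. Otherwise Definition 4.1 supplies one.

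If the output side is wide, the coefficient of $\tilde\delta_i$ in $\tilde GP_A\tilde h_i$ is $\pi_i\|P_A\tilde h_i\|^2\ne0$. By independence, this vector lies outside $E_B$, so $P_B$ does not annihilate it.

The only other block is $W_L$. There $P_B=1$, and $\tilde G^\top=\sum_j\pi_j\tilde h_j$ lies outside $E_A$, so $\tilde GP_A\ne0$. ∎

### A.5 Proof of Theorem 4.3

By (2) and (3), $\gamma/M^{c^*-c}$ converges to a positive multiple of $\eta'$. Hence $\gamma_r$ has a finite limit at every step with $c\ge c^*$.

We induct on $t$. Suppose that $C_r$ converges for $r<t$ and that the frozen program up to step $t$ is separated. At $t=0$ this holds because the inputs are distinct. Lemmas A.2 and A.3 give part (ii). Lemma A.4 gives part (iii) and convergence of $C_t$.

Since $\operatorname{tr}(\tilde G^\top\tilde U)=\sum_{i\in I_t}\pi_i\,\tilde\delta_i^\top\tilde U\tilde h_i$, inequality (S.4) makes both maxima in (S.1) converge to positive constants. This proves part (i).

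It remains to obtain separation at step $t+1$. There is nothing to check if no input repeats. Otherwise, use the second alternative in Assumption 4.2(b), and let $\eta'$, $\gamma_t$ and $C_t$ refer to the block $\beta_1$ at step $t$. By (S.4), some entry $(C_t^\infty)_k$ is nonzero. For $i\in S_{t+1}$,
$$\sigma_{1,ik}=(\text{a number independent of }\eta')-\gamma_t^\infty(C_t^\infty)_k.$$
This is an affine function of $\eta'$ with nonzero slope.

Any other sample $j<i$ with $x_j=x_i$ belongs to a step at most $t$, so $\sigma_{1,jk}$ does not depend on $\eta'$. Each such pair $(i,j)$ therefore excludes at most one value of $\eta'$. These values form the finite set in Assumption 4.2(b). It is determined by the data and the other hyperparameters up to step $t$. Outside this set the program is separated, which completes the induction.

For the final assertions, apply part (i) successively. If $b\le1$ and $c\ge c^*$ throughout, all updates are bounded. At the first step where some block has $c<c^*$, its $\Delta_t^f$ diverges.

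At $t=0$, part (i) holds for every $b>1/2$ and gives $\Delta^u_0/\Delta^f_0=\Theta(M^{b-1})$. A μP must therefore have $b=1$. Part (i) then forces $c=c^*$ at each step in turn, and shows that this choice is sufficient. ∎

## B Derivation of Uniform Transfer

### B.1 Proof of Theorem 4.5(i)

The hypotheses guarantee separation and nonzero residuals for every $\theta\in\mathcal H$. Fix $\theta_0$ and its frozen program. For $b=1$, the induction through Lemmas A.3 and A.4 is deterministic. It applies to any sequence of widths tending to infinity, initial parameters and hyperparameters with these three properties:

1. The initial hidden matrices have norm at most $3$.
2. The empirical law of this frozen program converges to its limit in $\mathcal W_2$.
3. The hyperparameters converge to $\theta_0$.

Let $F_M(\theta)$ collect the outputs, the Gram matrices and the matrices $\tilde U$, and let $F(\theta)$ be its limit. Fix $\varepsilon>0$. There exist a deterministic neighborhood $\mathcal N$ of $\theta_0$ and constants $\epsilon>0$ and $M_1$ such that
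$$\sup_{\theta\in\mathcal N}\|F_M(\theta)-F(\theta_0)\|\le\varepsilon$$
whenever $M\ge M_1$, property 1 holds, and the distance in property 2 is at most $\epsilon$. Otherwise we could select a sequence with all three properties along which convergence fails.

These conditions hold almost surely for all large $M$. Letting $M\to\infty$ at each fixed $\theta\in\mathcal N$ gives $\|F(\theta)-F(\theta_0)\|\le\varepsilon$, so $F$ is continuous. A finite cover of $\mathcal H$ then gives $\limsup_M\sup_\theta\|F_M-F\|\le2\varepsilon$ almost surely.

The assertions about the ratios follow from (S.1), which also defines them at $\gamma=0$, and from (S.4). ∎

### B.2 Proof of Theorem 4.5(ii)

Write $Y\prec t_M$ if, for all $\varepsilon,K>0$, we have $\sup_\theta\mathbb P(Y>M^\varepsilon t_M)\le M^{-K}$ for large $M$.

By continuity and compactness, the frozen coefficients are bounded on $\mathcal H$. The eigenvalues of the limiting Gram matrices are bounded above and away from zero. The same holds for the nonzero eigenvalues of the limiting factors, because their ranks, computed in Lemma A.4, do not depend on $\theta$.

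**(i) Coupling the frozen program.** We use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). For each frozen vector $\hat y$, we construct a vector $y^*$ with $|\hat y-y^*|\prec M^{-1/2}$.

The coordinates of the starred vectors will be jointly i.i.d. across the $M$ rows. Each will be bounded by a constant times $1+\|g\|$, where $g$ is a standard Gaussian vector of fixed dimension belonging to that row. It follows that $\|y^*\|_\infty\prec1$ and that empirical inner products are within $\prec M^{-1/2}$ of their means. By Theorem A.1, these means are the limiting inner products.

Initial vectors are left unchanged. Coordinatewise operations are applied to the starred vectors. They preserve the required bounds because $\phi$ is Lipschitz and
$$|\phi'(u)\odot v-\phi'(u^*)\odot v^*|\le\|\phi'\|_\infty|v-v^*|+\operatorname{Lip}(\phi')\,\|v^*\|_\infty|u-u^*|.\tag{S.7}$$

Consider a product $W\hat y$ with an initial hidden matrix. Let $Y$ and $Y'$ collect the earlier arguments of $W$ and $W^\top$. Write $\hat y=Yk+y_\perp$ with $y_\perp$ orthogonal to the columns of $Y$. Conditioning on the earlier lines gives
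$$W\hat y=(WY)k+Y'(Y'^\top Y')^{-1}(W^\top Y')^\top y_\perp+|y_\perp|\,(I-\Pi)\,g'.$$
Here $\Pi$ projects onto the columns of $Y'$. On an enlarged probability space, $g'$ is a standard Gaussian vector independent of the past.

The scalar coefficients in this formula are functions of earlier inner products. They are Lipschitz near the limiting values, uniformly in $\theta$, because the Gram matrices of $(Y,\hat y)$ and $Y'$ are uniformly nonsingular there. Also $|\Pi g'|\prec M^{-1/2}$, since $\Pi$ has bounded rank.

Define $(W\hat y)^*$ by starring the earlier vectors, replacing the scalars by their limits, and dropping $\Pi$. This preserves all the stated properties. Products with $W^\top$ are treated in the same way.

**(ii) Comparing with training.** On a set $\{0\}\cup[\epsilon,1/\epsilon]$, the functions (S.6), with value $1$ at zero, are bounded and Lipschitz uniformly in $\lambda\in[0,\infty]$. Indeed, for $\tau>0$,
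$$\psi_X(\tau)\le\max(1,\tau^{-e_X}),\qquad|\psi_X'(\tau)|\le e_X\psi_X(\tau)/\tau.$$
For symmetric matrices with spectra in this set, expansion in their two eigenbases gives
$$\|\psi(X)-\psi(X')\|_F\le\operatorname{Lip}(\psi)\|X-X'\|_F.$$
The ranks of the factors are constant near the limit. Hence $C$ is a Lipschitz function of the Gram matrices and outputs in a neighborhood of their limits, with constant and neighborhood size uniform in $\theta$.

Now repeat the induction of Lemma A.3. If all earlier vectors satisfy $|y-y^*|\prec M^{-1/2}$, then the next coefficients are within $\prec M^{-1/2}$ of their limits. For a matrix product, compare with the frozen vector and use $\|W_{l,0}\|\le3$, which fails with exponentially small probability. For a backward nonlinearity, use (S.7). The other operations are Lipschitz.

Thus $|y-y^*|\prec M^{-1/2}$ for every vector. Since $f_i=\langle v_{L-1,i},h_{L-1,i}\rangle$, we conclude that $|f_i-f_i^\infty|\prec M^{-1/2}$. ∎
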